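# Worst-Case Optimal Witnesses for Fixpoint Games of Continuous Functions on Complete Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** König and Messing construct witnesses for lower bounds on least fixpoints from finitary strategies in fixpoint games. Their two theorems need a continuous lattice with a basis of irreducibles, respectively a co-continuous lattice and a co-proper function, and they bound only the depth of the witness. We show that one assumption suffices: Scott-continuity of either the logic function or the behaviour function. Under this assumption, on arbitrary complete lattices, every winning strategy of the attacker yields a finite witness. Moreover, there is then a witness of the least possible depth $k$ whose number of distinct subformulas is bounded by an invariant of the behaviour lattice, its $k$-breadth. For every lattice and every $k$ this bound is exactly the worst case. On continuous lattices we also characterize, for arbitrary monotone functions, when every logic has a finite witness of a given depth.

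For behavioural metrics on $n$ states, defined by arbitrary continuous modalities, we obtain distinguishing formulas of least depth $k$ with $O(n^2k)$ modal subformulas. We prove that this order is necessary already for labelled Markov chains.

## 1 Introduction

Bisimilarity, behavioural distances and termination probabilities are least fixpoints of monotone functions on suitably ordered lattices. A pre-fixpoint certifies an upper bound on such a fixpoint. Lower bounds call for a different kind of evidence, and the classical example is a modal formula that tells two states apart [HM, Cl].

König and Messing [KM] give a lattice-theoretic account of such formulas, which they call *witnesses*. They connect a logic lattice to a behaviour lattice by a Galois connection and consider two fixpoint games, a primal and a dual one. Their main results [KM, Thms. 18 and 21] turn a finitary winning strategy of the attacker into a witness. The depth of this witness is at most the number of fixpoint iterations needed to establish the claim. Each of the two theorems has its own hypotheses, and neither says how large the witness is.

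Our aim is to remove the hypotheses on the lattices and on the strategy, and to determine the size of witnesses exactly. The table summarizes the outcome.

| | [KM], primal | [KM], dual | this paper |
|---|---|---|---|
| logic lattice | continuous | continuous | complete |
| behaviour lattice | continuous, basis of irreducibles | co-continuous | complete |
| function | $\mathsf{beh}$ continuous | $\mathsf{beh}$ co-proper | $\mathsf{beh}$ or $\mathsf{log}$ continuous |
| claim | $b\ll\mu\mathsf{beh}$ | $\mu\mathsf{beh}\not\sqsubseteq\dot b$ | any Scott-open property |
| winning strategy | finitary | finitary | arbitrary (Theorem 15) |
| size | no bound | no bound | exact worst case (Theorems 17, 18) |

Both sets of hypotheses in [KM] imply ours (Proposition 5), and both fail for an example as basic as weighted tree automata (Proposition 24).

The last two rows refer to two constructions. The first follows any given winning strategy. The second proceeds level by level and controls depth and size together. For depth $k$ its size bound is the *$k$-breadth* of the lattice, which lies between the breadth and the height. On a finite distributive lattice it is the largest size of a union of $k$ antichains of join-irreducibles.

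If the behaviour lattice is continuous, we also determine exactly how much continuity of the function is needed (Theorem 20). As applications we obtain matching upper and lower bounds on the size of witnesses for both quantitative case studies of [KM].

**Setup:** We fix a monotone *behaviour function* $\mathsf{beh}\colon\mathbb B\to\mathbb B$ on a complete lattice. We want to certify that $\mu\mathsf{beh}\in U$, where $U\subseteq\mathbb B$ is Scott-open. Formulas are basis elements of a second complete lattice $\mathbb L$. A *logic function* $\mathsf{log}\colon\mathbb L\to\mathbb L$ builds new formulas from old ones, and a left adjoint $\alpha\colon\mathbb L\to\mathbb B$ gives the lower bound that they establish. We look for a small set of formulas that can be built in few steps and whose value under $\alpha$ lies in $U$. Proofs are given in the appendix.

## 2 Preliminaries

**Lattices and Scott Topology:** We follow [G+]. All lattices are complete. The least fixpoint of a monotone function $f$ is $\mu f$, and $f^i(\bot)$ is its $i$-th Kleene iterate, for an ordinal $i$. The *height* of a lattice is the supremum of all $h$ for which there is a chain $d_0\sqsubset\dots\sqsubset d_h$. A *join (meet) basis* is a set from which every element is obtained as a join (meet).

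A set is *open* if it is upward closed and meets every directed set whose join it contains. Hence, if $U$ is open and $\bigsqcup Y\in U$, then $\bigsqcup F\in U$ for some finite $F\subseteq Y$. A function is *continuous* if it preserves directed joins. Preimages of open sets under such functions are open.

We write $b\ll d$ ($b$ is *way-below* $d$) if every directed set with join above $d$ has a member above $b$. A lattice is *continuous* if each element is the join of the elements way-below it. In that case it suffices to take these elements from a join basis, and each set $\{d\mid b\ll d\}$ is open.

The order duals of these notions are called *way-above*, *co-open*, *co-continuous* and so on. As in [KM], $b$ is *irreducible* if $b\ll\bigsqcup F$ with $F$ finite implies $b\ll d$ for some $d\in F$. A function $f$ is *co-proper* wrt. a meet basis $M$ if, for each $\dot b\in M$, every cover of $\{d\mid f(d)\sqsubseteq\dot b\}$ by co-open sets has a finite subcover.

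**Galois Connections and Logics:** We use the framework of [BGKM, KM].

**Definition 1 (logic).** A *logic for* $\mathsf{beh}$ consists of

- a complete lattice $\mathbb L$ with a join basis $J_{\mathbb L}$, whose elements are called *formulas*;
- a Galois connection $\alpha\dashv\gamma$ with $\alpha\colon\mathbb L\to\mathbb B$;
- a monotone function $\mathsf{log}\colon\mathbb L\to\mathbb L$ with $\alpha\circ\mathsf{log}=\mathsf{beh}\circ\alpha$;
- a relation $\prec$ on $\mathbb L$, which is either $\sqsubseteq$ or, if $\mathbb L$ is continuous, may be chosen to be $\ll$.

The choice $\ll$ is the one made in [KM]. On a powerset with the basis of singletons both choices select the same formulas, and we identify singletons with their elements. For $A\subseteq J_{\mathbb L}$ we put
$$\langle A\rangle=\alpha(\textstyle\bigsqcup A),\qquad \mathit{next}(A)=\{a\in J_{\mathbb L}\mid a\prec\mathsf{log}(\textstyle\bigsqcup A)\}.$$
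The map $\mathit{next}$ is monotone and $\bigsqcup\mathit{next}(A)=\mathsf{log}(\bigsqcup A)$. Since $\alpha$ preserves joins,
$$\langle A\rangle=\textstyle\bigsqcup\alpha[A]\qquad\text{and}\qquad\langle\mathit{next}(A)\rangle=\mathsf{beh}(\langle A\rangle).\tag{1}$$
Unless stated otherwise a logic is fixed, and we write $\mathbb B_0=\alpha[\mathbb L]$.

**Lemma 2.** *The set $\mathbb B_0$ is closed under $\mathsf{beh}$ and under all joins of $\mathbb B$. If $\mathsf{beh}$ or $\mathsf{log}$ is continuous, then the restriction of $\mathsf{beh}$ to $\mathbb B_0$ is continuous and $\mu\mathsf{beh}=\bigsqcup_{i<\omega}\mathsf{beh}^i(\bot)$.*

**Example 3 (Bisimilarity).** Our running example is taken from [BGKM, KM]. Consider a finitely branching unlabelled transition system on $X$. Let $\mathbb B$ consist of the relations on $X$, ordered by $\supseteq$, and let $\mathsf{beh}$ be the bisimulation map, so that $\mu\mathsf{beh}$ is bisimilarity. Let $\mathbb L=\mathcal P(\mathcal P(X))$. The relation $\alpha(\mathcal S)$ identifies the states that agree on all predicates in $\mathcal S$. The set $\mathsf{log}(\mathcal S)$ consists of all $\Diamond P$, where $P$ is a finite Boolean combination of members of $\mathcal S$. Here $\mathsf{log}$ is continuous and $\mathbb B_0$ is the lattice of equivalence relations.

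## 3 Witnesses

We treat primal and dual claims together, following the familiar view of open sets as finitely observable properties [Sm].

**Definition 4 (target).** A *target* is an open set $U\subseteq\mathbb B$ with $\bot\notin U$. It is *prime* if $\bigsqcup Y\in U$ implies $Y\cap U\neq\emptyset$ for every $Y\subseteq\mathbb B$. If $\mu\mathsf{beh}\in U$, the *degree* $\mathsf{deg}(U)$ is the least ordinal $i$ with $\mathsf{beh}^i(\bot)\in U$.

The prime targets are exactly the sets $U_{\dot b}=\{d\mid d\not\sqsubseteq\dot b\}$, and they express the dual claims of [KM]. If $\mathbb B$ is continuous, the primal claims are expressed by the targets $U^b=\{d\mid b\ll d\}$ with $b\ne\bot$. The degree of $b$ and the co-degree of $\dot b$ in [KM] are $\mathsf{deg}(U^b)$ and $\mathsf{deg}(U_{\dot b})$.

The next proposition shows what the hypotheses of [KM] entail.

**Proposition 5.**

1. *If $\mathbb B$ is co-continuous and $\mathsf{beh}$ is co-proper wrt. a meet basis, then $\mathsf{beh}$ is continuous.*
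2. *If $\mathbb B$ is continuous and has a join basis $J_{\mathbb B}$ of irreducibles, then $U^b$ is prime for every $b\in J_{\mathbb B}$, and $\mathbb B$ is completely distributive.*

Thus every primal claim covered by [KM, Thm. 18] is also a dual claim.

In order to measure size, we record the subformulas of a witness explicitly.

**Definition 6 (witness).** A *derivation* of *depth* $k\in\mathbb N$ is a sequence of finite sets $\emptyset=A_0\subseteq\dots\subseteq A_k\subseteq J_{\mathbb L}$ with $A_i\subseteq\mathit{next}(A_{i-1})$ for $1\le i\le k$. Its *size* is $|A_k|$. It is a *witness* for a target $U$ if $\langle A_k\rangle\in U$.

In the running example, depth bounds the nesting of $\Diamond$, and size counts distinct subformulas of the form $\Diamond P$. A derivation can be padded to any greater depth by repeating its last set. After padding, the stagewise union of finitely many derivations is again a derivation.

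**Lemma 7.** *Let $A_0,\dots,A_k$ be a witness for $U$.*

1. *We have $\mu\mathsf{beh}\in U$ and $\mathsf{deg}(U)\le\min(k,|A_k|)$.*
2. *If $U$ is prime, then $\alpha(a)\in U$ for a single formula $a\in A_k$.*
3. *If $\prec$ is $\ll$, then $\bigsqcup A_k$ and all $a\in A_k$ are way-below $\mathsf{log}^k(\bot)$.*

By item 3, our witnesses for $U^b$ and $U_{\dot b}$ give primal and dual witnesses of degree at most $k$ in the sense of [KM, Def. 7]. By item 2, these can be taken to be basis elements whenever the target is prime.

The following invariant will turn out to be the worst-case size.

**Definition 8 ($k$-breadth).** A *$k$-stack* in $\mathbb B$ is a sequence $N_1,\dots,N_k$ of finite, possibly empty subsets of $\mathbb B$, called *blocks*, such that for all $i$ and all $e\in N_i$
$$e\not\sqsubseteq\bigsqcup\big(N_1\cup\dots\cup N_{i-1}\cup(N_i\setminus\{e\})\big).$$
Its *weight* is $\sum_i|N_i|$. The *$k$-breadth* $\mathsf{br}_k(\mathbb B)\in\mathbb N\cup\{\infty\}$ is the supremum of the weights of all $k$-stacks. We write $\mathsf{br}'_k(\mathbb B)$ for the supremum over the $k$-stacks with $|N_k|=1$.

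The number $\mathsf{br}_1$ is the classical breadth [Bi]. The blocks of a stack are pairwise disjoint, and deleting blocks leaves a stack. In particular $\mathsf{br}'_k\le\mathsf{br}_{k-1}+1$. Passing to a subset closed under joins, such as $\mathbb B_0$, does not increase these numbers.

**Proposition 9.**

1. *$\mathsf{br}_k(\mathbb B)$ is at most $k\cdot\mathsf{br}_1(\mathbb B)$ and at most the height of $\mathbb B$.*
2. *A product of complete chains of heights $h_1,\dots,h_n$ has $k$-breadth $\sum_j\min(k,h_j)$. In particular $\mathsf{br}_k([0,1]^n)=nk$.*
3. *If $\mathbb B$ is finite and distributive, then $\mathsf{br}_k(\mathbb B)$ is the largest size of a union of $k$ antichains of join-irreducible elements.*
4. *If $\mathsf{br}_1(\mathbb B)$ is finite, there are $p,q\in\mathbb N$ with $\mathsf{br}_k(\mathbb B)=pk+q$ for all sufficiently large $k$.*

The numbers in item 3 are those studied by Greene and Kleitman [GK].

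## 4 Games

### 4.1 Primal and Dual Game

A *test family* is a set $\mathcal T$ of targets such that, whenever $d\not\sqsubseteq e$, some $V\in\mathcal T$ contains $d$ but not $e$. Every meet basis $M_{\mathbb B}$ of any complete lattice gives the test family $\{U_{\dot b}\mid\dot b\in M_{\mathbb B}\}$. Every join basis $J_{\mathbb B}\not\ni\bot$ of a continuous lattice gives the test family $\{U^b\mid b\in J_{\mathbb B}\}$.

**Definition 10.** Fix a test family $\mathcal T$. Starting from a target $U$, one round is played as follows.

| Game | First move | Answer |
|---|---|---|
| primal | attacker picks $d$ with $\mathsf{beh}(d)\in U$ | defender picks $V\in\mathcal T$ with $d\in V$ |
| dual | defender picks $d$ with $\mathsf{beh}(d)\notin U$ | attacker picks $V\in\mathcal T$ with $d\notin V$ |

The next round starts from $V$. A player without a legal move loses, and the defender wins all infinite plays. A winning strategy of the attacker *wins within $k$ rounds* if no play that follows it visits more than $k$ targets, counted with repetition.

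With the tests $U^b$, the primal game is the primal way-below game of [KM]. With the tests $U_{\dot b}$, the dual game is essentially the order dual of the greatest-fixpoint game of [BKP]. The dual game of [KM], which is derived from [BKMP], further requires the attacker's answer to be way-above $d$. So every winning strategy of the attacker in either game of [KM] is also one here.

The usual argument shows that the games are correct.

**Proposition 11.** *For every monotone $\mathsf{beh}$ and in both games, the attacker has a winning strategy from $U$ iff $\mu\mathsf{beh}\in U$.*

### 4.2 Ladders

A strategy deals with each position separately. To obtain small witnesses we merge all obligations of one level into a single open set.

**Definition 12 (ladder).** A *ladder* of length $k$ for a target $U$ is a sequence of open sets $\mathbb B=U_0,U_1,\dots,U_k=U$ with $\mathsf{beh}[U_{i-1}]\subseteq U_i$ for $1\le i\le k$.

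**Proposition 13.**

1. *Let $f\colon\mathbb B\to\mathbb B$ be continuous with $f\sqsubseteq\mathsf{beh}$ and $f^k(\bot)\in U$. Then the sets $U_i=\{d\mid f^{k-i}(d)\in U\}$ form a ladder for $U$.*
2. *Under the hypotheses of [KM, Thm. 18] or [KM, Thm. 21], take a finitary winning strategy from a position whose target $U$ has degree $k$. Let $P$ be the set of targets of the positions visited by the recursion in that theorem. Then $P$ is finite, and the sets $U_i=\bigcap\{V\in P\mid\mathsf{deg}(V)\le i\}$ for $i<k$, followed by $U$, form a ladder.*

## 5 Transforming Witnesses and Winning Strategies

### 5.1 Auxiliary Function

Let $V$ be open and let $A\subseteq J_{\mathbb L}$ be finite with $\mathsf{beh}(\langle A\rangle)\in V$. By (1) and openness, there is a finite $N\subseteq\mathit{next}(A)$ with $\langle A\cup N\rangle\in V$. We let $W(V,A)$ be any such $N$ that is minimal under inclusion. If $A$ is the last set of a derivation, then $A\subseteq\mathit{next}(A)$, so appending $A\cup W(V,A)$ gives a derivation again.

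If $V$ is prime, then $W(V,A)$ has at most one element. It then plays the role of the functions $W_{p,\mathsf{log}}$ and $W_{d,\mathsf{log}}$ of [KM].

### 5.2 Arbitrary Strategies

Passing from witnesses to strategies needs no assumption.

**Proposition 14.** *Let $A_0,\dots,A_k$ be a witness for $U$. The attacker wins from $U$ within $k$ rounds by playing as follows in round $j$. In the primal game, pick $\langle A_{k-j}\rangle$. In the dual game, answer $d$ with a test that contains $\langle A_{k-j}\rangle$ but not $d$.*

For the converse, let $\sigma$ be a winning strategy of the attacker. It may depend on the history, and a position may have infinitely many successors under it. A *node* $v$ is a finite play that follows $\sigma$ and ends in a target, which we call $T_v$. Its *children* are the nodes that extend it by one round.

**Theorem 15.** *Let $\mathbb L$ and $\mathbb B$ be complete lattices, and assume that $\mathsf{beh}$ or $\mathsf{log}$ is continuous. Let $\sigma$ be any winning strategy of the attacker from $U$, in the primal or the dual game. Then one can select a finite set $F_v$ of children for every node $v$ such that the following recursion is well defined and yields a witness $\mathit{wit}(v)$ for $T_v$:*

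> *Form the stagewise union of the witnesses $\mathit{wit}(c)$, $c\in F_v$. If $A$ is its last set, append $A\cup W(T_v,A)$.*

*If $\sigma$ wins within $k$ rounds, the resulting witness for $U$ has depth at most $k$.*

The idea is to let the witnesses of the children play against $\sigma$. This shows that they are jointly strong enough, and continuity then selects finitely many of them. The selection may depend on the witnesses already built. In [KM] it is made in advance on the behaviour side, which is why a compactness assumption is needed there.

### 5.3 Optimal Depth and Size

Theorem 15 gives no bound on the size. For this we climb a ladder from the bottom.

**Proposition 16.** *Let $\mathsf{beh}$ be monotone and let $U_0,\dots,U_k$ be a ladder for $U$. In every logic for $\mathsf{beh}$, the recursion*
$$A_0=\emptyset,\qquad A_i=A_{i-1}\cup W(U_i,A_{i-1})\tag{2}$$
*yields a witness for $U$ of depth $k$ and size at most $\mathsf{br}_k(\mathbb B_0)$. For the ladder of Proposition 13(2), the size is also at most $|P|$.*

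We can now state the main result.

**Theorem 17.** *Let $\mathbb L$ and $\mathbb B$ be complete lattices, and assume that $\mathsf{beh}$ or $\mathsf{log}$ is continuous. Let $U$ be a target with $\mu\mathsf{beh}\in U$. Then $k=\mathsf{deg}(U)$ is finite. Recursion (2), applied in $\mathbb B_0$ to*
$$U_i=\{d\in\mathbb B_0\mid\mathsf{beh}^{k-i}(d)\in U\},$$
*yields a witness for $U$ of the least possible depth $k$ and of size at most $\mathsf{br}_k(\mathbb B_0)\le\mathsf{br}_k(\mathbb B)$.*

*If $U$ is prime, the last step adds a single formula $a$, this formula satisfies $\alpha(a)\in U$, and the size is at most $\mathsf{br}'_k(\mathbb B_0)\le\mathsf{br}'_k(\mathbb B)$.*

By Lemma 7(1) and Proposition 9(1), the size is within a factor $\mathsf{br}_1(\mathbb B_0)$ of the smallest witness for the given instance. In the worst case the bound cannot be improved on any lattice, even if deeper witnesses are allowed.

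**Theorem 18.** *Let $\mathbb B$ be a complete lattice with a $k$-stack of weight $w\ge1$. Then there are a function $\mathsf{beh}$ that is continuous and co-proper wrt. every meet basis, a logic for it on a finite powerset, and a target $U$ of degree at most $k$, such that every witness for $U$, of any depth, has size at least $w$. If the last block is a singleton, $U$ is prime.*

*Consequently, over all instances of Theorem 17 on $\mathbb B$ with degree at most $k$, the supremum of the least witness size is exactly $\mathsf{br}_k(\mathbb B)$. Over those with a prime target it is exactly $\mathsf{br}'_k(\mathbb B)$.*

**Example 19 (Witness Construction).** In the running example let $|X|=n$, and suppose that not all states are bisimilar. The lattice $\mathbb B_0$ has height $n-1$. The sets $U_i=\{d\mid d\sqsupseteq\mathsf{beh}^i(\bot)\}$ form a ladder, which we end when the iteration stabilizes. Proposition 16 gives one derivation with at most $n-1$ formulas $\Diamond P$ that separates every non-bisimilar pair at the least possible depth. This recovers the counting argument known from partition refinement.

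### 5.4 Discontinuous Functions

Proposition 16 does not assume continuity, and on continuous lattices it has a converse. Put
$$\mathsf{beh}^\circ(d)=\bigsqcup\{\mathsf{beh}(e)\mid e\ll d\}.$$
This is the standard continuous approximation of $\mathsf{beh}$ from below [G+].

**Theorem 20.** *Let $\mathbb B$ be a continuous lattice and let $\mathsf{beh}$ be monotone. For a target $U$ and $k\ge1$ the following are equivalent.*

1. *Every logic for $\mathsf{beh}$ has a witness for $U$ of depth $k$.*
2. *Every logic for $\mathsf{beh}$ has such a witness of size at most $\mathsf{br}_k(\mathbb B)$.*
3. *There is a ladder of length $k$ for $U$.*
4. *$(\mathsf{beh}^\circ)^k(\bot)\in U$.*

*In particular, every target $U\ni\mu\mathsf{beh}$ has a witness of depth $\mathsf{deg}(U)$ in every logic iff $\mu\mathsf{beh}=\bigsqcup_{i<\omega}\mathsf{beh}^i(\bot)$ and $\mathsf{beh}^\circ$ agrees with $\mathsf{beh}$ at $\mathsf{beh}^i(\bot)$ for all $i<\omega$.*

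**Example 21.** On $[0,1]$ let $\mathsf{beh}(d)=\frac12$ for $d<r$ and $\mathsf{beh}(d)=1$ otherwise. For $r\in\{\frac14,\frac12\}$ this function is discontinuous, and $U=(\frac12,1]$ has degree $2$. If $r=\frac14$, every logic has a witness of depth $2$. If $r=\frac12$, the iteration of $\mathsf{beh}^\circ$ stops at $\frac12$, and the four conditions fail for every $k$.

## 6 Case Studies

### 6.1 Behavioural Metrics

Let $X$ be a set of $n\ge2$ states, and let $\Lambda$ be any set of *modalities*, that is, maps $[0,1]^X\to[0,1]^X$ that are continuous in the Euclidean topology.

For a coalgebra $\xi\colon X\to FX$, each non-expansive unary predicate lifting $\lambda$ gives the modality $f\mapsto\lambda_X(f)\circ\xi$. The least fixpoint below is then the associated Kantorovich distance (cf. [BBKK]).

For a labelled Markov chain with transition function $\delta$, we take the modality $\bigcirc f(x)=\sum_y\delta(x)(y)f(y)$. For each label we add the constant map whose value is the indicator function of that label. This gives the distance considered in [RB] and [KM, Sect. 6.1].

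**Lattices, Functions and Galois Connection:**

*Behaviour:* $\mathbb B$ is the lattice of $[0,1]$-valued pseudometrics on $X$, and
$$\mathsf{beh}(d)(x,y)=\sup\{|\lambda f(x)-\lambda f(y)|\mid\lambda\in\Lambda,\ f\text{ non-expansive wrt. }d\}.$$

*Logic:* $\mathbb L=\mathcal P([0,1]^X)$ and $\mathsf{log}(\mathcal F)=\{\lambda f\mid\lambda\in\Lambda,\ f\in\mathit{cl}(\mathcal F)\}$. Here $\mathit{cl}(\mathcal F)$ is the closure of $\mathcal F\cup\{0\}$ under $1-f$, $\max(f,g)$ and $f\ominus q=\max(f-q,0)$ for rational $q\in[0,1]$.

*Galois Connection:* $\alpha(\mathcal F)(x,y)=\sup_{f\in\mathcal F}|f(x)-f(y)|$, and $\gamma(d)$ is the set of functions that are non-expansive wrt. $d$.

A subformula is *modal* if its outermost operator belongs to $\Lambda$. In particular, labels count as modal subformulas of depth $1$.

**Theorem 22.**

1. *Let $\mu\mathsf{beh}(s,t)>c\ge0$, and let $k$ be the degree of the target $\{d\mid d(s,t)>c\}$. Then there is a formula $\varphi$ of modal depth $k$ with $|\varphi(s)-\varphi(t)|>c$ and at most $\binom n2(k-1)+1$ distinct modal subformulas. It has $O(n^3k)$ distinct subformulas in total.*
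2. *For every power of two $n\ge8$ and every $k\ge4$ there is a labelled Markov chain with $n$ states and rational probabilities with the following properties. Two states $s,t$ have distance $\frac12$, and the target $\{d\mid d(s,t)>\frac{15}{32}\}$ has degree $k$. Every formula $\varphi$ with $|\varphi(s)-\varphi(t)|>\frac{15}{32}$, of any depth, has more than $(\frac n4-1)^2(k-3)/6$ distinct modal subformulas.*

So the generic bound on modal subformulas is optimal up to a constant factor, even if the claimed bound stays a fixed amount below the true distance.

### 6.2 Termination Probabilities in Markov Chains

We recall the instance of [KM, Sect. 6.2], for a Markov chain with $n$ states. Here $\mathbb B=[0,1]^X$. The value $\mathsf{beh}(f)(x)$ is $1$ for terminal $x$ and $\sum_y\delta(x)(y)f(y)$ otherwise.

Formulas are finite trees labelled by states, in which siblings have different labels and terminal states occur only as leaves. A terminal leaf has value $1$. Any other tree with root $x$ has value $\sum_y\delta(x)(y)v_y$, where $v_y$ is the value of its child with root $y$, or $0$ if there is none. The map $\alpha$ takes, for each state, the supremum of the values of the given trees with that root. The map $\mathsf{log}$ forms all trees whose children belong to the given set. It is shown in [KM] that this is a logic for $\mathsf{beh}$, and $\mathsf{log}$ is continuous.

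**Proposition 23.** *Let the termination probability of $x$ exceed $c\ge0$, and let $k$ be the degree of the target $\{f\mid f(x)>c\}$. Then some tree of height $k$ with root $x$ has value greater than $c$ and at most $n(k-1)+1$ distinct subtrees. For all $n,k\ge3$ there is an instance in which every tree with root $x$ and value greater than $c$ has at least $(n-2)(k-2)+2$ distinct subtrees.*

### 6.3 Weighted Tree Automata

A weighted tree automaton of dimension $n$ over a field $K$ interprets each function symbol as a multilinear map on $K^n$, and it has a linear output map with kernel $H$.

Let $\mathbb B$ be the lattice of subspaces of $K^n$. Let $\mathsf{beh}(d)$ be the span of all values of the symbols on arguments from $d$. Let $\mathbb L$ be the powerset of the set of terms, let $\mathsf{log}$ apply one symbol to given terms, and let $\alpha$ take the span of their values. Multilinearity gives $\alpha\circ\mathsf{log}=\mathsf{beh}\circ\alpha$, and $\mathsf{log}$ is continuous.

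The automaton has a non-zero output iff $\mu\mathsf{beh}\not\sqsubseteq H$. In that case Theorem 17 gives a term of least height with non-zero output and at most $n$ distinct subterms. This size bound is known from Seidl's algorithm [Se, MW]. We include the example because neither construction of [KM] covers it.

**Proposition 24.** *The lattice of subspaces of $\mathbb Q^4$ has no join basis of irreducibles. There is an automaton of dimension $4$ over $\mathbb Q$ with $\mathsf{deg}(U_H)=2$ for which the attacker has no finitary winning strategy from $H$ in the dual game of [KM].*

## 7 Conclusion

If the logic function or the behaviour function is continuous, winning strategies and finite witnesses can be transformed into each other on all complete lattices. The least depth of a witness is then the degree of the claim, and the worst-case size at degree $k$ is the $k$-breadth of the lattice. The framework and the idea of translating strategies along a Galois connection are due to [BGKM, KM]. Games on non-continuous lattices already appear in [BKP].

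Size bounds were previously known for particular kinds of systems. Wißmann, Milius and Schröder [WMS] construct certificates of quasilinear dag size for coalgebraic behavioural equivalence. Forster et al. [F+] obtain polynomial dag size for threshold-based distances, a class that does not include the Kantorovich distance on Markov chains. For that distance, Rady and van Breugel [RB] compute a formula for each pair of states and each iterate. Turkenburg et al. [T+] obtain formulas from a proof system, also for infinite state spaces.

The order $n^2k$ for labelled Markov chains is thus implicit in [RB]. Theorem 22 extends it to arbitrary continuous modalities on finite systems and proves it necessary. In [KM] the lack of a general construction in the quantitative coalgebraic case is pointed out.

Our bounds count shared subformulas once. This is essential, since tree size can be exponential already for bisimilarity [FG]. They are worst-case bounds, and finding a smallest distinguishing formula is NP-hard [MG]. We make no claim on running time or on the bit length of constants, since these depend on how $W$ is implemented.

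Two questions remain. We do not know a criterion comparable to Theorem 20 for lattices that are not continuous. We also do not know whether the total size $O(n^3k)$ in Theorem 22 is optimal.

## A Proofs for Section 2 (Preliminaries)

**Proof of Lemma 2.** Closure holds because $\alpha$ preserves joins and $\mathsf{beh}(\alpha(\ell))=\alpha(\mathsf{log}(\ell))$.

If $\mathsf{beh}$ is continuous, so is its restriction. Suppose that $\mathsf{log}$ is continuous, and let $D\subseteq\mathbb B_0$ be directed. Then $\gamma[D]$ is directed, and $\alpha(\gamma(d))=d$ for $d\in\mathbb B_0$. Hence
$$\mathsf{beh}(\textstyle\bigsqcup D)=\alpha(\mathsf{log}(\bigsqcup\gamma[D]))=\bigsqcup_{d\in D}\alpha(\mathsf{log}(\gamma(d)))=\bigsqcup\mathsf{beh}[D].$$
In both cases the finite iterates lie in $\mathbb B_0$, so their join is a fixpoint. It is below every other fixpoint. ∎

## B Proofs for Section 3 (Witnesses)

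**Proof of Proposition 5.** (1) Let $D$ be directed with join $e$, and let $\dot b$ be a basis element above $\bigsqcup\mathsf{beh}[D]$. It suffices to show $\mathsf{beh}(e)\sqsubseteq\dot b$. The set $C=\{d\mid\mathsf{beh}(d)\sqsubseteq\dot b\}$ is downward closed and contains $D$.

Suppose $e\notin C$. Then $e\not\sqsubseteq d$ for each $d\in C$. By co-continuity there is $m_d$ way-above $d$ with $e\not\sqsubseteq m_d$. The sets $\{x\mid m_d\text{ is way-above }x\}$ are co-open and cover $C$, so finitely many of them cover $C$. Hence $D$ lies in a finite union of sets ${\downarrow}m_d$. Being directed, it lies in one of them. This gives $e\sqsubseteq m_d$, a contradiction.

(2) Let $b\in J_{\mathbb B}$ and $b\ll\bigsqcup Y$. Since $U^b$ is open, $b\ll\bigsqcup F$ for a finite $F\subseteq Y$. By irreducibility $b\ll y$ for some $y\in F$. So $U^b$ is prime.

It follows that each $d$ is a join of elements $b$ with the following property: whenever $d\sqsubseteq\bigsqcup Y$, some $y\in Y$ is above $b$. By Raney's theorem [Ra], a complete lattice satisfies this condition iff it is completely distributive. ∎

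**Proof of Lemma 7.** By (1) we have $\langle A_i\rangle\sqsubseteq\mathsf{beh}(\langle A_{i-1}\rangle)$, hence $\langle A_i\rangle\sqsubseteq\mathsf{beh}^i(\bot)$ by induction. So $\mu\mathsf{beh}\in U$ and $\mathsf{deg}(U)\le k$. Deleting repeated sets gives a witness of depth at most $|A_k|$, which proves item 1.

Item 2 follows from $\langle A_k\rangle=\bigsqcup\alpha[A_k]$.

For item 3, induction gives $\bigsqcup A_i\sqsubseteq\mathsf{log}^i(\bot)$. So each $a\in A_k$ satisfies $a\ll\mathsf{log}(\bigsqcup A_{k-1})\sqsubseteq\mathsf{log}^k(\bot)$. The elements way-below a given element are closed under finite joins. ∎

For a stack we write $\Phi_i=N_1\cup\dots\cup N_i$ from now on.

**Proof of Proposition 9.** (1) Each block is a $1$-stack. If the elements of a stack are listed block by block, the joins of the prefixes form a strictly increasing chain starting at $\bot$.

(2) Each $e\in N_i$ has a coordinate in which it strictly exceeds $\bigsqcup(\Phi_i\setminus\{e\})$. Charge $e$ to one such coordinate. A coordinate $j$ is charged at most once per block. The values charged to it are above $\bot$ and increase strictly from block to block. So it is charged at most $\min(k,h_j)$ times.

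Conversely, choose $\min(k,h_j)$ strictly increasing values above $\bot$ in the $j$-th chain. Put into $N_i$ the tuple that has the $i$-th of these values, if it exists, in coordinate $j$ and $\bot$ elsewhere. Doing so for all $j$ gives a stack of the required weight.

(3) For $e\in N_i$ choose a join-irreducible $p_e\sqsubseteq e$ with $p_e\not\sqsubseteq\bigsqcup(\Phi_i\setminus\{e\})$. Then $p_e\not\sqsubseteq p_{e'}$ for all $e'\in\Phi_i\setminus\{e\}$. So the $p_e$ are distinct, and those of one block form an antichain.

Conversely, let $Q$ be a union of $k$ antichains of join-irreducibles. Let $N_i$ consist of those $p\in Q$ for which the longest chain in $Q$ with top $p$ has $i$ elements. Then $Q=\Phi_k$, and no $p\in N_i$ is below another element of $\Phi_i$. Join-irreducibles of a distributive lattice are join-prime, so this is a stack.

(4) Let $p$ be the largest number such that, for every $k$, some $k$-stack has only blocks of size at least $p$. Then $0\le p\le\mathsf{br}_1$ and $\mathsf{br}_k\ge pk$. By maximality of $p$, for all large $k$ every $k$-stack has a block of size at most $p$. Deleting that block shows $\mathsf{br}_{k-1}\ge\mathsf{br}_k-p$. The non-negative integers $\mathsf{br}_k-pk$ are therefore eventually non-increasing, hence eventually constant. ∎

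## C Proofs for Section 4 (Games)

**Proof of Proposition 11.** Let $\mu\mathsf{beh}\in U$. Since $U$ is open and $\bot\notin U$, its degree is a successor $i+1$. Put $e=\mathsf{beh}^i(\bot)$.

In the primal game the attacker picks $e$. In the dual game every legal move $d$ satisfies $e\not\sqsubseteq d$, and the attacker answers with a test that contains $e$ but not $d$. In both games the next target contains $e$, so it has smaller degree. The attacker is never stuck and every play is finite.

Now let $\mu\mathsf{beh}\notin U$. In the primal game every legal move $d$ satisfies $d\not\sqsubseteq\mu\mathsf{beh}$, and the defender answers with a test that contains $d$ but not $\mu\mathsf{beh}$. In the dual game the defender picks $\mu\mathsf{beh}$. In both games the next target again omits $\mu\mathsf{beh}$, so the defender is never stuck. ∎

**Proof of Proposition 13.** (1) The sets $U_i$ are open. We have $U_0=\mathbb B$ because $\bot\in U_0$. If $d\in U_{i-1}$, then $f(d)\in U_i$, and so $\mathsf{beh}(d)\in U_i$.

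(2) In both settings $\mathsf{beh}$ is continuous, by assumption or by Proposition 5, so degrees are finite. A finitary strategy assigns to each position a finite set $F$ of positions of smaller degree. Hence $P$ is finite.

In the primal case $b\ll\mathsf{beh}(\bigsqcup F)$. In the dual case every $d$ with $\mathsf{beh}(d)\sqsubseteq\dot b$ is below a member of $F$. In either case, if $d$ lies in the targets of all members of $F$, then $\mathsf{beh}(d)$ lies in the target of the position itself. This gives $\mathsf{beh}[U_{i-1}]\subseteq U_i$. Finally $U_0=\mathbb B$, since no target has degree $0$. ∎

## D Proofs for Section 5 (Transforming Witnesses and Winning Strategies)

**Proof of Proposition 14.** We show that the target $V$ of round $j$ contains $\langle A_{k-j+1}\rangle$. This holds for $j=1$.

If it holds for some $j\le k$, then $\mathsf{beh}(\langle A_{k-j}\rangle)\in V$ by (1). So the primal move is legal. In the dual game every legal $d$ satisfies $\langle A_{k-j}\rangle\not\sqsubseteq d$, so the required test exists. In both games the next target contains $\langle A_{k-j}\rangle$.

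No target contains $\langle A_0\rangle=\bot$, so there is no round $k+1$. ∎

**Proof of Theorem 15.** Since $\sigma$ is winning, the tree of nodes has no infinite branch, and we use well-founded induction. Let $v$ be a node. For each child $c$, let $e_c\in T_c$ be the value $\langle\cdot\rangle$ of the last set of $\mathit{wit}(c)$. Put $e=\bigsqcup_ce_c$, where $c$ ranges over all children. Then $e\in T_c$ for every child $c$. We claim that $\mathsf{beh}(e)\in T_v$.

*Primal game.* Let $d$ be the move of $\sigma$ at $v$. If $d\not\sqsubseteq e$, some test contains $d$ but not $e$. This test is a legal answer, so it equals $T_c$ for a child $c$. That contradicts $e\in T_c$. Hence $d\sqsubseteq e$, and $\mathsf{beh}(e)\sqsupseteq\mathsf{beh}(d)\in T_v$.

*Dual game.* If $\mathsf{beh}(e)\notin T_v$, the defender may play $e$. As $\sigma$ is winning, it has an answer. This answer is a target $T_c$ with $e\notin T_c$, again a contradiction.

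The element $e$ is the directed join of the finite joins of the $e_c$, and all of these lie in $\mathbb B_0$. By Lemma 2 and openness of $T_v$, there is a finite set $F_v$ of children with $\mathsf{beh}(\bigsqcup_{c\in F_v}e_c)\in T_v$.

The last set $A$ of the stagewise union satisfies $\langle A\rangle=\bigsqcup_{c\in F_v}e_c$. For $F_v=\emptyset$, the union is the derivation of depth $0$. So $W(T_v,A)$ is defined and $\mathit{wit}(v)$ is a witness for $T_v$. Its depth exceeds that of the union by one, which gives the bound on the depth. ∎

**Proof of Proposition 16.** We have $\langle A_0\rangle\in U_0$. If $\langle A_{i-1}\rangle\in U_{i-1}$, then $\mathsf{beh}(\langle A_{i-1}\rangle)\in U_i$. So $M_i=W(U_i,A_{i-1})$ is defined and $\langle A_i\rangle\in U_i$. Thus (2) yields a witness for $U$.

By minimality of $M_i$, each $a\in M_i$ satisfies
$$\alpha(a)\not\sqsubseteq\langle A_{i-1}\cup(M_i\setminus\{a\})\rangle.$$
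Hence $\alpha$ is injective on $M_i$, and $\alpha[M_1],\dots,\alpha[M_k]$ is a $k$-stack in $\mathbb B_0$ of weight $|A_k|$.

For the ladder of Proposition 13(2), all members of $P$ are prime by Proposition 5. Those of degree less than $i$ already contain $\langle A_{i-1}\rangle$. Each remaining member that occurs in the definition of $U_i$ has degree $i$, and it contains $\alpha(a)$ for a single $a\in A_i$. By minimality, $|M_i|$ is at most the number of members of $P$ of degree $i$. Summing over $i$ gives $|A_k|\le|P|$. ∎

**Proof of Theorem 17.** By Lemma 2 and openness of $U$, the degree $k$ is finite. The corestriction of $\alpha$ to $\mathbb B_0$ preserves joins. So we have a logic for the restriction of $\mathsf{beh}$ to $\mathbb B_0$, with the same derivations. This restriction is continuous, and $U\cap\mathbb B_0$ is a target of degree $k$ in $\mathbb B_0$.

By Proposition 13(1) the sets $U_i$ form a ladder in $\mathbb B_0$, and Proposition 16 gives the witness and the bound on its size. By Lemma 7 no witness has smaller depth. In particular $\langle A_{k-1}\rangle\notin U$.

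If $U$ is prime, some $a\in M_k$ therefore satisfies $\alpha(a)\in U$, and $M_k=\{a\}$ by minimality. The stack in the previous proof then ends in a singleton. ∎

**Proof of Theorem 18.** After deleting empty blocks and decreasing $k$, we may assume that all blocks are non-empty. Put $V_0=\mathbb B$ and, for $1\le i\le k$,
$$V_i=\{d\mid d\not\sqsubseteq\textstyle\bigsqcup(\Phi_i\setminus\{e\})\text{ for all }e\in N_i\}.$$
For $i\ge1$ this is a target, and it is prime if $|N_i|=1$. The stack condition gives $\bigsqcup\Phi_i\in V_i$. By the definition of $V_i$,
$$S\subseteq\Phi_i\text{ and }\textstyle\bigsqcup S\in V_i\quad\text{imply}\quad N_i\subseteq S.\tag{3}$$

Let $\mathbb L=\mathcal P(\Phi_k)$, $\alpha(S)=\bigsqcup S$ and $U=V_k$. Define
$$G(d)=\bigcup\{\Phi_{i+1}\mid0\le i<k,\ d\in V_i\},\qquad\mathsf{beh}=\alpha\circ G,\qquad\mathsf{log}=G\circ\alpha.$$
The map $\alpha$ preserves joins, so it is a left adjoint, and $\alpha\circ\mathsf{log}=\mathsf{beh}\circ\alpha$. Since the $V_i$ are open, $G$ and $\mathsf{beh}$ are continuous.

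Each set $\{d\mid\mathsf{beh}(d)\sqsubseteq\dot b\}$ is a finite intersection of complements of sets $V_i$. It is therefore a finite union of sets of the form ${\downarrow}x$. Co-open sets are downward closed, so $\mathsf{beh}$ is co-proper.

The sequence $\emptyset,\Phi_1,\dots,\Phi_k$ is a witness for $U$, so $\mathsf{deg}(U)\le k$. Now let $A_0,\dots,A_l$ be any witness for $U$. By (3), $N_k\subseteq A_l$.

Fix $1\le i<k$, and let $t$ be least with $A_t\not\subseteq\Phi_i$. Since $A_t\subseteq G(\bigsqcup A_{t-1})$, we have $\bigsqcup A_{t-1}\in V_j$ for some $j\ge i$. As $A_{t-1}\subseteq\Phi_i\subseteq\Phi_j$, property (3) gives $N_j\subseteq A_{t-1}\subseteq\Phi_i$. The blocks are disjoint and non-empty, so $j=i$. Thus $N_i\subseteq A_l$ for all $i$, and $|A_l|\ge w$.

The last assertion follows with Theorem 17, since $\mathsf{br}_k$ and $\mathsf{br}'_k$ are non-decreasing in $k$. ∎

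**Proof of Theorem 20.** Clearly $\mathsf{beh}^\circ\sqsubseteq\mathsf{beh}$. If $D$ is directed and $e\ll\bigsqcup D$, then $e\ll d$ for some $d\in D$. So $\mathsf{beh}^\circ$ is continuous. Hence $4\Rightarrow3$ follows from Proposition 13(1). The implication $3\Rightarrow2$ is Proposition 16, and $2\Rightarrow1$ is trivial.

For $1\Rightarrow4$, use the logic with $\mathbb L=J_{\mathbb L}=\mathbb B$, $\alpha=\mathrm{id}$, $\mathsf{log}=\mathsf{beh}$ and the relation $\ll$. Put $z_i=(\mathsf{beh}^\circ)^i(\bot)$. We show that every derivation satisfies $\bigsqcup A_i\ll z_i$.

This holds for $i=0$. If it holds for $i-1$, then each $a\in A_i$ satisfies
$$a\ll\mathsf{beh}(\textstyle\bigsqcup A_{i-1})\sqsubseteq\mathsf{beh}^\circ(z_{i-1})=z_i.$$
Since $A_i$ is finite, $\bigsqcup A_i\ll z_i$. A witness of depth $k$ therefore gives $z_k\in U$.

For the last assertion put $x_i=\mathsf{beh}^i(\bot)$. The two functions agree at all $x_i$ with $i<\omega$ iff $z_i=x_i$ for all $i<\omega$. So the stated conditions are sufficient, by $4\Rightarrow1$.

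Conversely, suppose that the witnesses exist. We always have $z_i\sqsubseteq x_i$. If $x_i\not\sqsubseteq z_i$, the target $\{d\mid d\not\sqsubseteq z_i\}$ has degree at most $i$. By padding and $1\Rightarrow4$ it contains $z_i$, which is absurd. If $\mu\mathsf{beh}\ne x_\omega$, then $\{d\mid d\not\sqsubseteq x_\omega\}$ contains $\mu\mathsf{beh}$ and has infinite degree, so it has no witness. ∎

## E Proofs for Section 6 (Case Studies)

**Proof of Theorem 22(1).** We first check that $\alpha\circ\mathsf{log}=\mathsf{beh}\circ\alpha$. This is the usual density argument (cf. [BW]), which we spell out in order to count operators.

Let $d=\alpha(\mathcal F)$. Every member of $\mathit{cl}(\mathcal F)$ is non-expansive wrt. $d$. The operators of $\mathit{cl}$ can express $\min$, as well as
$$f\oplus q=1-((1-f)\ominus q)=\min(1,f+q),\qquad|f-q|=\max(f\ominus q,\,(1-f)\ominus(1-q)).$$

Given $\varepsilon>0$, choose $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\le n^2$ and $\alpha(\mathcal F')\ge d-\varepsilon$. For $x\in X$ put
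$$\rho_x=\max_{f\in\mathcal F'}|f-q_{f,x}|,$$
where $q_{f,x}\in[0,1]$ is a rational within $\varepsilon$ of $f(x)$, and the empty maximum is $0$. Then $\rho_x$ is within $2\varepsilon$ of $d(x,\cdot)$.

A non-expansive $g$ satisfies $g(y)=\min_x\min(1,g(x)+d(x,y))$. Choose rationals $q_x\in[0,1]$ within $\varepsilon$ of $g(x)$. Then
$$\hat g=\min_x(\rho_x\oplus q_x)\in\mathit{cl}(\mathcal F)$$
is within $3\varepsilon$ of $g$. As the modalities are continuous, $\alpha(\mathsf{log}(\mathcal F))=\mathsf{beh}(d)$. All $\rho_x$ together use $O(n^3)$ operators, and each $\hat g$ uses $O(n)$ further ones.

The function $\mathsf{log}$ is continuous, the target is prime, and $\mathbb B_0=\mathbb B$. Joins of pseudometrics are pointwise, so $\mathsf{br}_1(\mathbb B)\le\binom n2$ by Proposition 9(2). We run the construction of Theorem 17 with one modification.

In step $i$, the set $M_i=W(U_i,A_{i-1})$ consists of at most $\binom n2$ functions $\lambda_jg_j$. We replace each $g_j$ by $\hat g_j$, using one common family $(\rho_x)$ built from $\mathcal F=A_{i-1}$.

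To see that this is allowed, let $d'=\langle A_{i-1}\cup M_i\rangle$. Since $U_i$ is open, $\eta d'\in U_i$ for some $\eta<1$. As $\varepsilon\to0$, the value of the modified set tends to $d'$. Because $X$ is finite, this value is at least $\eta d'$ for small $\varepsilon$, and so it lies in $U_i$. We continue with the modified set as $A_i$.

Each step adds at most $\binom n2$ modal subformulas and $O(n^3)$ operators. As in Theorem 17, the last step adds a single modal formula, which is the required $\varphi$. ∎

**Proof of Theorem 22(2).** *The chain.* Let $m=n/4$ and $r=m-1$. The non-constant rows of the Sylvester–Hadamard matrix of order $m$ give pairwise orthogonal vectors $h_1,\dots,h_r\in\{\pm1\}^m$, each with sum $0$. Choose a rational $\theta\in(0,1)$ with
$$(1-\theta)^{k-2}<\tfrac1{16}\le(1-\theta)^{k-3}.$$
The second inequality gives $\theta(k-3)\le\ln16<3$.

The states are $s$, $t$, $x_1,\dots,x_r$, $y_1,\dots,y_r$ and the members of $Z=\{z_l,z'_l\mid1\le l\le m\}$. These are $4m=n$ states. The states in $Z$ are absorbing and have pairwise different labels. All other states share one further label.

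The state $s$ moves uniformly to the $x_a$, and $t$ moves uniformly to the $y_b$. Each $x_a$ and each $y_b$ loops with probability $1-\theta$. The remaining probabilities are
$$\delta(x_a)(z_l)=\theta\,\frac{1+h_a(l)}{2m},\qquad\delta(y_b)(z'_l)=\theta\,\frac{1+h_b(l)}{2m},\qquad\delta(x_a)(z'_l)=\delta(y_b)(z_l)=\frac\theta{2m}.$$

For $f\in[0,1]^X$ put
$$u_a(f)=\frac1m\sum_lh_a(l)(2f(z_l)-1),\qquad v_b(f)=\frac1m\sum_lh_b(l)(2f(z'_l)-1).$$
Bessel's inequality gives $\sum_au_a(f)^2\le1$ and $\sum_bv_b(f)^2\le1$. Direct computation gives
$$\bigcirc f(x_a)-\bigcirc f(y_b)=(1-\theta)(f(x_a)-f(y_b))+\tfrac\theta4(u_a(f)-v_b(f)),\tag{4}$$
$$\bigcirc f(s)-\bigcirc f(t)=\frac1{r^2}\sum_{a,b}(f(x_a)-f(y_b)).\tag{5}$$

*Distance and degree.* Let $d_j=\mathsf{beh}^j(\bot)$. Then $d_1(x_a,y_b)=d_1(s,t)=0$. For $j\ge1$, each state in $Z$ has $d_j$-distance $1$ from all other states. By (4),
$$d_{j+1}(x_a,y_b)\le(1-\theta)d_j(x_a,y_b)+\theta/2.$$
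For $j\ge1$ equality holds. It is attained by the non-expansive function $f$ that equals $d_j(\cdot,y_b)$ outside $Z$ and has $f(z_l)=\frac{1+h_a(l)}2$ and $f(z'_l)=\frac{1-h_b(l)}2$. Therefore
$$d_j(x_a,y_b)=D_j:=\tfrac12\big(1-(1-\theta)^{j-1}\big)\qquad(j\ge1).$$

By (5), $d_{j+1}(s,t)\le D_j$, and equality is attained by $f=\min_bd_j(\cdot,y_b)$. So $s$ and $t$ have distance $\frac12$. By the choice of $\theta$, the least $j$ with $d_j(s,t)>\frac{15}{32}$ is $k$.

*Size.* Let $|\varphi(s)-\varphi(t)|>\frac{15}{32}$. List the distinct modal subformulas of $\varphi$ as $\psi_1,\dots,\psi_N$, with subformulas first, and put $e_i=\alpha(\{\psi_1,\dots,\psi_i\})$. If $\psi_i=\bigcirc f$, then $f$ is non-expansive wrt. $e_{i-1}$.

Call $\psi_i=\bigcirc f$ *useful* for $(a,b)$ if $|u_a(f)|>\frac34$ and $|v_b(f)|>\frac34$. Since $2\cdot(\frac34)^2>1$, each formula is useful for at most one pair. Let $N_{ab}(i)$ be the number of formulas among $\psi_1,\dots,\psi_i$ that are useful for $(a,b)$. We claim that
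$$e_i(x_a,y_b)\le\tfrac7{16}+\tfrac\theta{16}N_{ab}(i).\tag{6}$$

This holds for $i=0$, and labels do not separate $x_a$ from $y_b$. So let $\psi_i=\bigcirc f$, and let $B\ge\frac7{16}$ be the right-hand side of (6) for $i-1$.

- If $\psi_i$ is not useful for $(a,b)$, then $|u_a(f)-v_b(f)|\le\frac74$. The absolute value of (4) is then at most $(1-\theta)B+\frac{7\theta}{16}\le B$.
- If $\psi_i$ is useful for $(a,b)$, that value is at most $(1-\theta)B+\frac\theta2\le B+\frac\theta{16}$.

This proves (6).

As $\varphi$ is non-expansive wrt. $e_N$, some $\psi_i$ separates $s$ and $t$ by more than $\frac{15}{32}$. These states have the same label, so $\psi_i$ has the form $\bigcirc f$. By (5), (6) and $\sum_{a,b}N_{ab}(N)\le N$,
$$\frac{15}{32}<\frac7{16}+\frac{\theta N}{16r^2}.$$
Hence $N>r^2/(2\theta)>r^2(k-3)/6$. ∎

**Proof of Proposition 23.** The last set of a derivation is closed under subtrees. So the upper bound follows from Theorem 17 and Proposition 9(2).

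For the lower bound put $m=n-2$. Let $x$ move uniformly to $y_1,\dots,y_m$. Let each $y_j$ loop with probability $\frac12$ and otherwise move to the single terminal state. Then $\mathsf{beh}^i(\bot)(x)=1-2^{-(i-2)}$ for $i\ge2$. So the claim with $c=1-2^{-(k-2)+1/m}$ has degree $k$.

Take a tree with root $x$ and value greater than $c$, and let $N_j$ be the number of its distinct subtrees with root $y_j$. Such a subtree has value at most $\frac12+\frac12v$, where $v$ is the value of its child with root $y_j$, or $0$ if there is none. Following these children visits distinct subtrees, so the value is at most $1-2^{-N_j}$. By convexity,
$$c<1-\frac1m\sum_j2^{-N_j}\le1-2^{-\sum_jN_j/m}.$$
Hence $\sum_jN_j>m(k-2)-1$, that is, $\sum_jN_j\ge m(k-2)$. The tree itself and the terminal leaf are two further subtrees. ∎

**Proof of Proposition 24.** The lattice has finite height, so it is continuous. It is not distributive, so the first claim follows from Proposition 5(2).

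Take three constants with the unit vectors $e_1,e_2,e_3$ as values, and one binary symbol interpreted as
$$g(u,v)=(u_1v_3+u_3v_1-2u_2v_2)\,e_4.$$
Let the output be the fourth coordinate. Then $\mathsf{beh}(\bot)=H$ and $g(e_1,e_3)=e_4$, so $\mathsf{deg}(U_H)=2$.

For $\tau\in\mathbb Q$ let $d_\tau$ be the span of $(1,\tau,\tau^2,0)$ and $e_4$. The map $g$ vanishes on $d_\tau\times d_\tau$. Hence $\mathsf{beh}(d_\tau)=H$, and $d_\tau$ is a legal move of the defender.

A finitary strategy [KM, Prop. 15] would provide finitely many proper subspaces such that each $d_\tau$ lies in one of them. By the Vandermonde determinant, any three different $d_\tau$ span $\mathbb Q^4$. So a proper subspace contains at most two of the infinitely many $d_\tau$, and no such strategy exists. ∎
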